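# ON REDUCTION OF THE EMPIRICAL MEAN METHOD FOR NON-IDENTICALLY DISTRIBUTED OBSERVATIONS TO THE I.I.D. CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the centered empirical measure of $t$ independent, non-identically distributed observations can be coupled with an average of i.i.d. terms up to an error $o(t^{-1/2})$, uniformly over classes of losses for which no central limit theorem holds. This is true for every Glivenko–Cantelli class with square-integrable envelope if the densities are bounded in $\mathbb L_2$. It is also true for Lipschitz losses on $[0,1]^m$ if the distributions are uniformly of dimension greater than $m-2$. In these cases, for bounded losses, the sample is equivalent at this precision to an i.i.d. sample from the average distribution if and only if the distributions vary slowly about their average. The threshold $m-2$ in this criterion is exact. For arbitrary distributions on the cube we find the exact worst-case order of the coupling error in every dimension.

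2020 *Mathematics Subject Classification*: Primary 60F17, 90C15; Secondary 60B10.

*Key words and phrases*: stochastic optimization, empirical measures, slowly varying measures, coupling, non-Donsker classes, Kantorovich metric.

## 1. Motivation

Let $\mathcal A$ be a set of decisions, $S$ a Polish space (for instance, a closed subset of $\mathbb R^m$), and $f:\mathcal A\times S\to\mathbb R$ a loss function, Borel in its second argument. Put $\mathcal F:=\{f(\alpha,\cdot):\alpha\in\mathcal A\}$. For a signed measure $\sigma$ write $\sigma\varphi:=\int\varphi\,d\sigma$ and

$$\|\sigma\|_{\mathcal F}:=\sup_{\varphi\in\mathcal F}|\sigma\varphi|,\qquad R(\sigma):=\inf_{\varphi\in\mathcal F}\sigma\varphi. \tag{1.1}$$

We assume that every member of $\mathcal F$ is a pointwise limit of a sequence from a fixed countable subclass, so that $\mathcal F$ may be treated as countable.

The observations $\xi_1,\dots,\xi_t$ are independent, and $\xi_k$ has distribution $\mu_k$. The distributions may also depend on $t$; we do not show this in the notation. Let

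$$\hat\mu_t:=\frac1t\sum_{k=1}^t\delta_{\xi_k},\qquad \bar\mu_t:=\frac1t\sum_{k=1}^t\mu_k.$$

The empirical mean method estimates the minimal risk $R_t^*:=R(\mu_t)$ by $L_t^*:=R(\hat\mu_t)$. Gordienko, Ruiz de Chávez and Zaitseva [6] called $\{\mu_t\}$ *slowly varying* if

$$\frac1t\sum_{k=1}^t\|\mu_k-\mu_t\|_{\mathcal F}\to0. \tag{1.2}$$

They proved that the method is then consistent, provided $\{\mu_t\}$ is tight and $\mathcal F$ is bounded and equicontinuous. They also obtained a rate by adapting an i.i.d. proof.

Much more is known for i.i.d. data: asymptotics of the bias, limit laws, confidence intervals (see, e.g., [14, 15]). We ask when all such results carry over at once. Let $\tilde\mu_t$ be the empirical measure of an i.i.d. sample $\eta_1,\dots,\eta_t$ from $\bar\mu_t$, let $\tilde L_t^*:=R(\tilde\mu_t)$, and define

$$W_t:=\inf E\|\hat\mu_t-\tilde\mu_t\|_{\mathcal F}, \tag{1.3}$$

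the infimum being over all couplings of the two samples. Clearly $|L_t^*-\tilde L_t^*|\le\|\hat\mu_t-\tilde\mu_t\|_{\mathcal F}$. For bounded losses the standard deviation of $L_t^*$ is $O(t^{-1/2})$, so the precision to aim at is $W_t=o(t^{-1/2})$.

When both empirical processes satisfy a central limit theorem, it suffices to compare their Gaussian limits (see [15, Section 2.11], and [4] for recent quantitative couplings over VC-type classes). The classes of [6] are in general too large for this. For the Lipschitz functions on $[0,1]^m$, $m\ge3$, the sampling error $\|\tilde\mu_t-\bar\mu_t\|_{\mathcal F}$ is already typically of order $t^{-1/m}$ [5]. We therefore need two random measures that are much closer to each other than to their common mean.

The results we know of for such classes are of two kinds. Those of the first kind bound $\|\hat\mu_t-\bar\mu_t\|_{\mathcal F}$ as in the i.i.d. case [2, 3, 6, 17], and give no information below the level of the sampling error. Those of the second kind compare the law of the unordered sample with an i.i.d. or Poisson law in total variation or $\chi^2$ divergence [8, 12]. In particular, Han and Niles-Weed [8] proved contiguity under a condition close to (2.1) below, together with a non-singularity condition. Under (1.2), however, the laws of $\hat\mu_t$ and $\tilde\mu_t$ can be asymptotically singular (Example 2).

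In Section 2 we represent $\hat\mu_t$, up to $o(t^{-1/2})$, as an average of i.i.d. terms, with no restriction on the speed of variation. We deduce a necessary and sufficient condition for $W_t=o(t^{-1/2})$. In Section 3 we drop all regularity of the distributions and find the exact worst-case order of $W_t$ for Lipschitz losses. Section 4 contains the proofs.

## 2. Approximation with precision $o(t^{-1/2})$

Let $(J_1,\eta_1),\dots,(J_t,\eta_t)$ be i.i.d. pairs such that $J_i$ is uniform on $\{1,\dots,t\}$ and, given $J_i=k$, the point $\eta_i$ has distribution $\mu_k$. Thus $\eta_1,\dots,\eta_t$ is an i.i.d. sample from $\bar\mu_t$. Put

$$Z_t:=\frac1t\sum_{i=1}^t(\mu_{J_i}-\bar\mu_t).$$

Below, $e_1,e_2,\dots$ are independent symmetric signs, independent of everything else.

We use either of two assumptions. Recall that $\mathcal F$ is a *$\lambda$-Glivenko–Cantelli class* if $E\|\lambda_n-\lambda\|_{\mathcal F}\to0$, where $\lambda_n$ is the empirical measure of $n$ i.i.d. points with distribution $\lambda$.

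**Assumption 1.** There are a probability measure $\lambda$ and $K<\infty$ such that $\mathcal F$ is a $\lambda$-Glivenko–Cantelli class with an envelope $F\in\mathbb L_2(\lambda)$, and for all $t$,

$$\frac1t\sum_{k=1}^t\int\Big(\frac{d\mu_k}{d\lambda}\Big)^2d\lambda\le K. \tag{2.1}$$

**Assumption 2.** $(S,\varrho)$ is a compact metric space, and the functions in $\mathcal F$ are uniformly bounded and 1-Lipschitz. Moreover, if $\mathcal L_s$ denotes the class of all 1-Lipschitz functions bounded in absolute value by $s$, then

$$\theta(s):=\sup_t\max_{r\le t}\frac1{\sqrt r}\,E\Big\|\sum_{i=1}^re_i\mu_{J_i}\Big\|_{\mathcal L_s}\to0\quad\text{as }s\to0. \tag{2.2}$$

Condition (2.2) is a Donsker-type condition on the averaged functions $k\mapsto\mu_k\varphi$ only. On $[0,1]^m$ it holds whenever the $\mu_k$ are uniformly of dimension greater than $m-2$ (Proposition 1).

**Theorem 1.** *Let Assumption 1 or Assumption 2 hold. Then for every $t$ the observations $(\xi_k)_{k\le t}$ and the pairs $(J_i,\eta_i)_{i\le t}$ can be defined on one probability space so that $(\xi_k)_{k\le t}$ is independent of $(J_i)_{i\le t}$ and*

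$$\lim_{t\to\infty}\frac1{\sqrt t}\,E\Big\|\sum_{k=1}^t(\delta_{\xi_k}-\mu_k)-\sum_{i=1}^t(\delta_{\eta_i}-\mu_{J_i})\Big\|_{\mathcal F}=0. \tag{2.3}$$

*Equivalently,*

$$E\|\tilde\mu_t-\hat\mu_t-Z_t\|_{\mathcal F}=o(t^{-1/2}). \tag{2.4}$$

*Moreover, $E\|Z_t\|_{\mathcal F}=O(t^{-1/2})$, and hence $W_t=O(t^{-1/2})$.*

By (2.3), the empirical mean method agrees, up to $o(t^{-1/2})$, with the same method applied to the i.i.d. data $(J_i,\eta_i)$ and the losses $(k,x)\mapsto\varphi(x)-\mu_k\varphi+\bar\mu_t\varphi$. By (2.4), an i.i.d. empirical measure is, to the same precision, the actual one plus an independent centered noise.

To decide when this noise is negligible, set

$$\varepsilon_t:=\frac1t\sum_{k=1}^t\|\mu_k-\bar\mu_t\|_{\mathcal F}. \tag{2.5}$$

By the triangle inequality, (1.2) holds if and only if $\varepsilon_t\to0$ and $\|\bar\mu_t-\mu_t\|_{\mathcal F}\to0$.

**Theorem 2.** *Let Assumption 1 or Assumption 2 hold. If $\varepsilon_t\to0$, then $\sqrt t\,W_t\to0$. If $\mathcal F$ is uniformly bounded, the converse is also true.*

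**Corollary 1.** *Let Assumption 1 or Assumption 2 hold.*

(a) *Whatever the speed of variation,*

$$0\le R(\bar\mu_t)-EL_t^*\le R(\bar\mu_t)-E\tilde L_t^*+o(t^{-1/2}),$$

$$E\|\hat\mu_t-\bar\mu_t\|_{\mathcal F}\le E\|\tilde\mu_t-\bar\mu_t\|_{\mathcal F}+o(t^{-1/2}).$$

(b) *Under (1.2) the samples can be coupled so that*

$$L_t^*-R_t^*=[\tilde L_t^*-R(\bar\mu_t)]+[R(\bar\mu_t)-R_t^*]+\zeta_t,\qquad E|\zeta_t|=o(t^{-1/2}). \tag{2.6}$$

*In particular, for any numbers $c_t$, the sequences $\sqrt t(L_t^*-c_t)$ and $\sqrt t(\tilde L_t^*-c_t)$ have the same limit laws.*

**Remark 1.** (a) In (2.6) the first bracket is the error of the classical i.i.d. method, and the second is deterministic. Both may be far larger than $t^{-1/2}$. Part (a) of the corollary is an asymptotic, infinite-dimensional analogue of Hoeffding's comparison [9] of unequal and equal Bernoulli trials.

(b) The couplings depend on the unknown $\mu_k$. They serve to identify the distribution of the estimator, which itself is unchanged. We do not obtain a rate in (2.3).

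**Example 1.** Let $\mu_k$ be normal on $\mathbb R^m$ with identity covariance and mean $a_k$, where $\sup_k|a_k|<\infty$. Then (2.1) holds with $\lambda$ standard normal, since the $k$th integral equals $e^{|a_k|^2}$. By [11], Assumption 1 covers both types of classes in [6]: the bounded equicontinuous ones and the locally Lipschitz ones of polynomial growth. It also covers discontinuous losses, such as the indicators of closed convex sets.

**Example 2.** Cut $[0,1]^m$ into $2j$ equal parallel slabs, where $j=j(t)\to\infty$. Let $\mu_k$ be uniform on the union of the slabs whose number has the parity of $k$. For every bounded equicontinuous class, Assumption 1 and (1.2) hold, so $W_t=o(t^{-1/2})$. But exactly $\lfloor t/2\rfloor$ observations fall in the even slabs, an event of probability $O(t^{-1/2})$ for the i.i.d. sample.

**Example 3.** The Glivenko–Cantelli property cannot be omitted. Let $S=[0,1]\times\{-1,1\}$ and let $t$ be even. Let half of the $\mu_k$ be uniform on $\{x<1/2\}$ and half on $\{x\ge1/2\}$. Let $\mathcal F$ consist of the functions $yg(x)$, where $g$ is a $\pm1$-valued dyadic step function on $[0,1/2)$ and vanishes elsewhere. Then (2.1) holds and $\varepsilon_t=\|Z_t\|_{\mathcal F}=0$. However, $\|\hat\mu_t\|_{\mathcal F}=1/2$ a.s., while $t\|\tilde\mu_t\|_{\mathcal F}$ is binomial with parameters $t$ and $1/2$. Hence $\liminf\sqrt t\,W_t>0$.

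## 3. Exact rates for Lipschitz losses

In this section $S=[0,1]^m$, and $\mathcal F=\mathcal L$ is the class of all 1-Lipschitz functions vanishing at the origin. Thus $\|\mu-\nu\|_{\mathcal L}$ is the Kantorovich distance, which on $S$ is equivalent to the Dudley metric used in [6]. Upper bounds for $\mathcal L$ apply to every family of 1-Lipschitz losses. Put

$$\Phi_m(u):=\begin{cases}\sqrt u,&m=1,\\ \sqrt{u\log(e+u)},&m=2,\\ u^{1-1/m},&m\ge3.\end{cases}$$

The worst-case i.i.d. sampling error is of order $\Phi_m(t)/t$ [1, 3, 5].

**Theorem 3.** *There are constants $c_m,C_m>0$, depending only on $m$, with the following properties. For arbitrary distributions $\mu_1,\dots,\mu_t$ on $[0,1]^m$,*

$$W_t\le C_m\frac{\Phi_m(t\varepsilon_t)}t. \tag{3.1}$$

*Conversely, for every $t\ge2$ and $\varepsilon\in[1/t,1]$ there are distributions with $\varepsilon_t\le\varepsilon$, and a family of 1-Lipschitz losses, for which*

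$$W_t\ge EL_t^*-E\tilde L_t^*\ge c_m\frac{\Phi_m(t\varepsilon)}t. \tag{3.2}$$

**Remark 2.** Coupling the observations one at a time gives $W_t\le\varepsilon_t$, and the triangle inequality gives $W_t=O(\Phi_m(t)/t)$. The bound (3.1) is of smaller order than both when $\varepsilon_t\to0$ and $t\varepsilon_t\to\infty$. In particular, slow variation alone gives $W_t=o(\Phi_m(t)/t)$. The worst case is that of $t\varepsilon_t$ arbitrary observations among identically distributed ones.

The next assertion shows how much regularity is needed to reach $o(t^{-1/2})$. Let $0\le\gamma\le m$, put $q:=m-\gamma$, and consider the condition

$$\mu_k(Q)\le Kh^\gamma\quad\text{for all }t,\ k\le t\text{ and all axis-parallel cubes }Q\text{ of side }h\le1. \tag{3.3}$$

**Proposition 1.** (a) *If $q<2$, then (3.3) implies Assumption 2.*

(b) *If $q>2$, then (3.3) implies $W_t=O(t^{-1/q})$.*

(c) *If $q\ge2$ and $\gamma>0$, then along $t=b^m$, $b=2,3,\dots$, there is an array satisfying (3.3) and (1.2) with $W_t\ge t^{-1/q}/16$.*

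Thus Theorems 1 and 2 apply, for example, to uniform distributions on distinct spheres of a fixed radius ($\gamma=m-1$), although these are mutually singular. At $\gamma=m-2$ the conclusion of Theorem 2 fails. This follows from (c) if $m\ge3$, and from (3.2) with $\varepsilon=1/\log t$ if $m=2$.

## 4. Proofs

We often write $\bar\mu$ for $\bar\mu_t$, and $\|\cdot\|_2$ is the norm of $\mathbb L_2(\lambda)$. We use symmetrization [15, Lemma 2.3.1] and the following known facts.

**(F1)** The expectation of a convex function of a sum of vectors sampled without replacement is at most the corresponding expectation for sampling with replacement (Hoeffding; see [15, Proposition A.1.9]).

**(F2)** Applying a continuous function to the members of finitely many $\lambda$-Glivenko–Cantelli classes gives a $\lambda$-Glivenko–Cantelli class, provided the resulting class has an integrable envelope [16].

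**(F3)** For any points $x_i,y_i$ in a cube of side $h$,

$$E\Big\|\sum_{i=1}^ne_i(\delta_{x_i}-\delta_{y_i})\Big\|_{\mathcal L}\le C_mh\,\Phi_m(n).$$

This is the matching bound [3, Theorem 3], applied to the pairs $(x_i,y_i)$ swapped independently at random.

### 4.1. A lemma on Glivenko–Cantelli classes

**Lemma 1.** *Let $\mathcal F$ be a $\lambda$-Glivenko–Cantelli class with an envelope $F\in\mathbb L_2(\lambda)$.*

(a) *$\mathcal F$ is totally bounded in $\mathbb L_2(\lambda)$.*

(b) *Fix $A>0$. For each $t$ let $U_t,U_{t-1},\dots,U_1$ be random measures, adapted in this order to a filtration, each of them zero or a unit point mass. Suppose that the conditional mean of $U_r$ given the past is $h_r\lambda$, where $E\|h_r\|_2^2\le A^2/r$. Then*

$$E\Big\|\sum_{r=1}^t(U_r-h_r\lambda)\Big\|_{\mathcal F}=o(\sqrt t). \tag{4.1}$$

*Proof.* The functions $\varphi1_{\{F>T\}}$ have norm at most $\tau:=\|F1_{\{F>T\}}\|_2$. By the Cauchy–Schwarz inequality they contribute at most $4A\tau\sqrt t$ to (4.1). Since $\tau\to0$ as $T\to\infty$, by (F2) and scaling we may assume that $|\varphi|\le1$ for all $\varphi\in\mathcal F$.

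By (F2), $\{|\varphi-\psi|:\varphi,\psi\in\mathcal F\}$ is a Glivenko–Cantelli class. So the $\mathbb L_1(\lambda)$ distance on $\mathcal F$ is uniformly approximated by $\mathbb L_1$ distances with respect to finitely supported measures. The class is totally bounded for each of those, and (a) follows.

Fix $\delta>0$ and a finite $\delta$-net of $\mathcal F$ in $\mathbb L_2(\lambda)$, contained in $\mathcal F$. Let

$$\mathcal G:=\{|\varphi-\psi|:\varphi,\psi\in\mathcal F,\ \|\varphi-\psi\|_2\le\delta\}.$$

On each element of the net, the sum in (4.1) is a martingale with variance at most $\sum_rE\|h_r\|_2\le2A\sqrt t$. Hence the left side of (4.1) is at most

$$O(t^{1/4})+2A\delta\sqrt t+E\sup_{g\in\mathcal G}\sum_rU_rg. \tag{4.2}$$

We bound the last term by embedding the atoms in an i.i.d. sample, an idea used in [7]. Put $p_r:=A/\sqrt{\delta r}$. Replace $U_r$ by zero if $p_r>1$, or if its atom $x$ satisfies $h_r(x)>p_r$. The first case concerns at most $A^2/\delta$ indices. The second has probability at most $E\|h_r\|_2^2/p_r\le A\sqrt{\delta/r}$. As $0\le g\le2$, these deletions change the last term of (4.2) by at most $2A^2/\delta+4A\sqrt{\delta t}$.

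For $p_r\le1$ the modified measure has conditional mean at most $p_r\lambda$. On the event that it is zero, use additional randomization to insert an atom, with probability and distribution chosen so that the conditional mean becomes exactly $p_r\lambda$. This can only increase the supremum.

The resulting measures have deterministic conditional laws, so they are independent. Their sum is distributed as $\sum_{i\le N}\delta_{Y_i}$, where the $Y_i$ are i.i.d. with distribution $\lambda$, $N$ is independent of them, and $EN\le2A\sqrt{t/\delta}$. Since $\mathcal G$ is a Glivenko–Cantelli class and $\lambda g\le\delta$ on it, there is $C_\delta$ such that

$$E\sup_{g\in\mathcal G}\sum_{i\le n}g(Y_i)\le2\delta n+C_\delta\quad\text{for all }n.$$

Thus (4.2) is at most $(2A\delta+8A\sqrt\delta)\sqrt t+O(t^{1/4})$. As $\delta$ is arbitrary, (b) follows. ∎

### 4.2. The proof of Theorem 1

We reveal both samples in random order and couple their conditional distributions step by step. Sequential coupling is a classical device (see [10]), and random order is used to compare with i.i.d. sampling in stochastic optimization (see [13]). The additional ingredient here is a finite set of marks. Matching the marks keeps the difference of the two conditional distributions close to its initial value $Z_t$.

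*Step 1: nets.* Fix a small $\delta>0$. Under Assumption 1, let $\mathcal F_\delta$ be a finite $\delta$-net of $\mathcal F$ in $\mathbb L_2(\lambda)$. It can be chosen inside $\mathcal F$, or else to consist of bounded functions. Put

$$|\sigma|_\delta:=\delta\|d\sigma/d\lambda\|_2,\qquad\omega(\delta):=\delta\sqrt K.$$

Under Assumption 2, let $\mathcal F_\delta\subset\mathcal F$ be a finite $\delta$-net in the uniform norm, and put

$$|\sigma|_\delta:=2\|\sigma\|_{\mathcal L_\delta},\qquad\omega(\delta):=4\theta(\delta).$$

In both cases $\omega(\delta)\to0$ as $\delta\to0$, and every linear combination $\sigma$ of the $\mu_k$ satisfies

$$\|\sigma\|_{\mathcal F}\le\|\sigma\|_{\mathcal F_\delta}+|\sigma|_\delta. \tag{4.3}$$

If $\nu_r$ is the average of $r\le t$ measures sampled from $\mu_1,\dots,\mu_t$, with or without replacement, then

$$E|\nu_r-\bar\mu|_\delta\le\omega(\delta)/\sqrt r. \tag{4.4}$$

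Indeed, by (F1) it suffices to consider sampling with replacement. Then (4.4) is a variance computation under Assumption 1, and symmetrization under Assumption 2.

*Step 2: marks.* Take $\mathcal F_\delta=\{\varphi_1,\dots,\varphi_p\}$ to consist of bounded functions. The vectors $v_k:=(\mu_k\varphi_1,\dots,\mu_k\varphi_p)$ lie in a cube that does not depend on $t$. Split it into $M$ sets of Euclidean diameter at most $\delta$. The *mark* $a(k)\in\{1,\dots,M\}$ of the label $k$ is the number of the set containing $v_k$. Let $\mu_k^\circ:=\mu_k\otimes\delta_{a(k)}$, a distribution on $S\times\{1,\dots,M\}$.

In the rest of this proof, constants in $O(\cdot)$ may depend on $\delta$, but not on $r$ or $t$.

*Step 3: the coupling.* Take two urns. The first contains each of the labels $1,\dots,t$ once. The second contains $N_k$ copies of the label $k$, where $N=(N_1,\dots,N_t)$ is multinomial with $t$ trials and equal probabilities.

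Perform steps $r=t,t-1,\dots,1$. Before step $r$ each urn contains $r$ labels. Let $\pi_r$ and $\pi_r'$ be the averages of $\mu_k^\circ$ over the first and the second urn. Draw marked points $x_r^\circ,\eta_r^\circ$ from a coupling of $\pi_r$ and $\pi_r'$, to be specified in Step 4, and let $x_r,\eta_r$ be their components in $S$.

Next draw a label $I_r$ from the first urn according to its posterior distribution given $x_r^\circ$. That is, each label $k$ in the urn receives probability $r^{-1}(d\mu_k^\circ/d\pi_r)(x_r^\circ)$. Draw $J_r$ from the second urn in the same way, using $\eta_r^\circ$ and $\pi_r'$. Remove the two labels.

Given the past, which includes $N$, the label $I_r$ is uniform in the first urn and $x_r^\circ$ is a draw from $\mu_{I_r}^\circ$. Therefore the points $\xi_{I_r}:=x_r$ are independent, $\xi_k$ has distribution $\mu_k$, and $(\xi_k)$ is independent of $N$.

Likewise, $(J_t,\dots,J_1)$ is a uniformly random arrangement of a multinomial urn, and $\eta_r$ is a draw from $\mu_{J_r}$. So the pairs $(J_r,\eta_r)$ are i.i.d. with the required law. A final independent random permutation of these pairs makes $(\xi_k)$ independent of the whole sequence $(J_r)$, without changing (2.3). We work with the order before this permutation.

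The conditional mean of $\delta_{\eta_r}-\delta_{x_r}$ given the past is

$$D_r:=\frac1r\sum_{i=1}^r(\mu_{J_i}-\mu_{I_i}),$$

and $D_t=Z_t$. Hence

$$t(\tilde\mu_t-\hat\mu_t-Z_t)=\sum_{r=1}^t(\delta_{\eta_r}-\delta_{x_r}-D_r)+\sum_{r=1}^t(D_r-D_t)=:\Sigma_1+\Sigma_2. \tag{4.5}$$

*Step 4: the sum $\Sigma_1$.* We choose the couplings of $\pi_r$ and $\pi_r'$ so that

$$\limsup_{t\to\infty}\frac{E\|\Sigma_1\|_{\mathcal F}}{\sqrt t}\le\delta,\qquad P\big(a(I_r)\ne a(J_r)\big)=O(r^{-1/2}). \tag{4.6}$$

The urns have finitely many states, so the choice raises no measurability issue.

Under Assumption 1 take a maximal coupling. Let $d_r^a$ be the $\lambda$-density of $(\pi_r'-\pi_r)(\cdot\times\{a\})$. The measures $\pi_r$ and $\pi_r'$ have the same mean, so (2.1) and (F1) give

$$\sum_aE\|d_r^a\|_2^2\le4K/r.$$

Let $B_r$ be the indicator of $\{x_r^\circ\ne\eta_r^\circ\}$. By maximality, the conditional means of $B_r\delta_{x_r}$ and $B_r\delta_{\eta_r}$ have densities at most $\sum_a|d_r^a|$. Thus Lemma 1(b) applies to both sequences, with $A^2=4MK$. Since $\delta_{\eta_r}-\delta_{x_r}=B_r\delta_{\eta_r}-B_r\delta_{x_r}$, we get $E\|\Sigma_1\|_{\mathcal F}=o(\sqrt t)$. Also $EB_r\le A/\sqrt r$. This proves (4.6).

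Under Assumption 2 choose $s>0$ with $32M\theta(s)\le\delta$. Take a coupling that is optimal for the metric

$$c\big((x,a),(y,b)\big):=\begin{cases}\min\{\varrho(x,y),s\},&a=b,\\ s,&a\ne b,\end{cases}$$

and put $c_r:=c(x_r^\circ,\eta_r^\circ)$. After subtraction of a constant, a 1-Lipschitz function for $c$ has all its $M$ sections in $\mathcal L_s$. By the Kantorovich–Rubinstein theorem, (F1) and symmetrization,

$$Ec_r\le\frac4r\sum_{a=1}^ME\Big\|\sum_{i=1}^re_i1_{\{a(J_i)=a\}}\mu_{J_i}\Big\|_{\mathcal L_s}\le\frac{4M\theta(s)}{\sqrt r}\le\frac\delta{8\sqrt r}. \tag{4.7}$$

The middle inequality holds because deleting terms from a sum with random signs does not increase its expected norm. Different marks force $c_r=s$, so the second part of (4.6) follows.

Put $V_r(\varphi):=\varphi(\eta_r)-\varphi(x_r)$, and let $\mathcal F_s\subset\mathcal F$ be a finite uniform $s$-net. If $\varphi,\psi\in\mathcal F$ and $\|\varphi-\psi\|_\infty\le s$, then $|V_r(\varphi)-V_r(\psi)|\le2c_r$. Also $V_r(\psi)^2\le\varrho(x_r,\eta_r)^2\le Cc_r$, where $C$ depends only on $s$ and the diameter of $S$. Orthogonality of martingale differences and (4.7) give

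$$E\|\Sigma_1\|_{\mathcal F}\le4\sum_rEc_r+\Big(C\,|\mathcal F_s|\sum_rEc_r\Big)^{1/2}\le\delta\sqrt t+O(t^{1/4}).$$

This proves (4.6) in the second case.

*Step 5: the sum $\Sigma_2$.* Let

$$u_r:=(D_r\varphi_1,\dots,D_r\varphi_p)=\frac1r\sum_{i=1}^r(v_{J_i}-v_{I_i}).$$

For $r\ge2$,

$$u_{r-1}-u_r=\frac{u_r-(v_{J_r}-v_{I_r})}{r-1},$$

and $u_r$ is the conditional mean of $v_{J_r}-v_{I_r}$ before step $r$. Thus $u_t,u_{t-1},\dots,u_1$ is a martingale. By the definition of the marks and (4.6),

$$E|v_{J_r}-v_{I_r}|^2\le\delta^2+O(r^{-1/2}).$$

Since $\sum_{i>r}(i-1)^{-2}\le2/r$, it follows that

$$E|u_r-u_t|^2\le2\delta^2/r+O(r^{-3/2}).$$

By (4.4), $E|D_r-D_t|_\delta\le4\omega(\delta)/\sqrt r$. Applying (4.3) and summing over $r$, we obtain

$$E\|\Sigma_2\|_{\mathcal F}\le\big(3\delta+8\omega(\delta)\big)\sqrt t+O(t^{1/4}). \tag{4.8}$$

By (4.5), (4.6) and (4.8), the couplings built for a given $\delta$ satisfy

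$$\limsup_{t\to\infty}\sqrt t\,E\|\tilde\mu_t-\hat\mu_t-Z_t\|_{\mathcal F}\le4\delta+8\omega(\delta).$$

Letting $\delta=\delta(t)$ tend to zero sufficiently slowly gives (2.4).

Finally, put

$$b_t(\varphi)^2:=\frac1t\sum_{k=1}^t(\mu_k\varphi-\bar\mu_t\varphi)^2=tE(Z_t\varphi)^2.$$

Take now $\mathcal F_\delta\subset\mathcal F$. Then (4.3) and (4.4), with $r=t$ and with $r=1$, give

$$\max\{\sqrt t\,E\|Z_t\|_{\mathcal F},\ \varepsilon_t\}\le\sum_{\varphi\in\mathcal F_\delta}b_t(\varphi)+\omega(\delta). \tag{4.9}$$

Here $b_t(\varphi)\le\sqrt K\|\varphi\|_2$ under Assumption 1, and $b_t(\varphi)\le\|\varphi\|_\infty$ under Assumption 2. Hence $E\|Z_t\|_{\mathcal F}=O(t^{-1/2})$. ∎

### 4.3. The proofs of Theorem 2 and Corollary 1

Suppose $\varepsilon_t\to0$, and let $\varphi\in\mathcal F$. If $\varphi$ is bounded, then $b_t(\varphi)^2\le2\|\varphi\|_\infty\varepsilon_t\to0$. Otherwise Assumption 1 is in force, and for every bounded $\psi$,

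$$b_t(\varphi)^2\le2\|\psi\|_\infty\varepsilon_t+b_t(\varphi)b_t(\varphi-\psi)\le2\|\psi\|_\infty\varepsilon_t+K\|\varphi\|_2\|\varphi-\psi\|_2.$$

So again $b_t(\varphi)\to0$. By (4.9), $\sqrt t\,E\|Z_t\|_{\mathcal F}\to0$, and (2.4) yields $\sqrt t\,W_t\to0$.

Conversely, let $\mathcal F$ be uniformly bounded and $\sqrt t\,W_t\to0$. For $\varphi\in\mathcal F$ put

$$X_t:=\sqrt t(\hat\mu_t-\bar\mu_t)\varphi,\qquad Y_t:=\sqrt t(\tilde\mu_t-\bar\mu_t)\varphi.$$

These variables have bounded fourth moments, and $E|X_t-Y_t|\to0$ under suitable couplings. Therefore $E(X_t-Y_t)^2\to0$, and

$$b_t(\varphi)^2=EY_t^2-EX_t^2\to0.$$

Now (4.9) gives $\varepsilon_t\to0$. Theorem 2 is proved.

Part (b) of the corollary follows from Theorem 2, because $R$ is 1-Lipschitz for $\|\cdot\|_{\mathcal F}$. For (a), let $\Psi(\sigma)$ be $-R(\sigma)$ or $\|\sigma-\bar\mu_t\|_{\mathcal F}$. Both functionals are convex and 1-Lipschitz. As $Z_t$ is centered and independent of $\hat\mu_t$, Jensen's inequality and (2.4) give

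$$E\Psi(\hat\mu_t)\le E\Psi(\hat\mu_t+Z_t)\le E\Psi(\tilde\mu_t)+o(t^{-1/2}).$$

The inequality $EL_t^*\le R(\bar\mu_t)$ is immediate from (1.1). ∎

### 4.4. The proof of Theorem 3

Write $\Phi=\Phi_m$ and $\|\cdot\|=\|\cdot\|_{\mathcal L}$. The constants $c,C$ depend only on $m$. The function $\Phi$ is increasing and concave, $\Phi(u)/\sqrt u$ is nondecreasing, and

$$\sum_{j\ge0}2^{-j}\Phi(2^{j+1}u)\le C\Phi(u). \tag{4.10}$$

Let $\mathcal D_j$ be the partition of $S$ into dyadic cubes of side $2^{-j}$. We first prove a matching bound for random measures that are close to their mean.

**Lemma 2.** *For every $r\le t$,*

$$E\Big\|\sum_{i=1}^r(\mu_{J_i}-\bar\mu)\Big\|\le C\Phi(r\varepsilon_t).$$

*Proof.* Let $\Gamma_k(dx,dy)$ be an optimal coupling of $\mu_k$ and $\bar\mu$. We split it according to the length of the displacement and its destination. The sets

$$H_{j,Q}:=\{(x,y):y\in Q,\ \sqrt m\,2^{-j-1}<|x-y|\le\sqrt m\,2^{-j}\},\qquad j\ge0,\ Q\in\mathcal D_j,$$

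partition $\{x\ne y\}$. Thus

$$\mu_k-\bar\mu=\sum_{j,Q}\sigma_k^{j,Q},\qquad\sigma_k^{j,Q}:=\int_{H_{j,Q}}(\delta_x-\delta_y)\,d\Gamma_k.$$

Put $w_{j,Q}:=t^{-1}\sum_k\Gamma_k(H_{j,Q})$. By Markov's inequality,

$$\sum_{Q\in\mathcal D_j}w_{j,Q}\le2^{j+1}\varepsilon_t. \tag{4.11}$$

Fix $j$ and $Q$ with $\bar\mu(Q)>0$; other cubes contribute nothing. All the couplings have second marginal $\bar\mu$, so $\Gamma_k(H_{j,Q})\le\bar\mu(Q)$ for every $k$. Independently for each $i$, given $J_i=k$, let $B_i$ be a Bernoulli variable with mean $\Gamma_k(H_{j,Q})/\bar\mu(Q)$. If $B_i=1$, draw $(X_i,Y_i)$ from $\Gamma_k(\cdot\mid H_{j,Q})$. Then

$$\sigma_{J_i}^{j,Q}=\bar\mu(Q)\,E[B_i(\delta_{X_i}-\delta_{Y_i})\mid J_i].$$

All the points drawn lie in one cube of side $(1+2\sqrt m)2^{-j}$. By Jensen's inequality, (F3) and concavity of $\Phi$,

$$E\Big\|\sum_{i=1}^re_i\sigma_{J_i}^{j,Q}\Big\|\le C2^{-j}\bar\mu(Q)\,E\Phi\Big(\sum_{i=1}^rB_i\Big)\le C2^{-j}\bar\mu(Q)\,\Phi\Big(\frac{rw_{j,Q}}{\bar\mu(Q)}\Big).$$

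By concavity and (4.11), the sum of the right side over $Q\in\mathcal D_j$ is at most $C2^{-j}\Phi(2^{j+1}r\varepsilon_t)$. Symmetrization and (4.10) complete the proof. ∎

*The upper bound.* Run the construction of Step 3 in Section 4.2 with the first urn only and without marks. At step $r$ draw $(x_r,\eta_r)$ from an optimal coupling of $\nu_r:=r^{-1}\sum_{i\le r}\mu_{I_i}$ and $\bar\mu$. The conditional law of $\eta_r$ is always $\bar\mu$, so these points are i.i.d. Hence

$$W_t\le\frac1t\sum_{r=1}^tE|x_r-\eta_r|=\frac1t\sum_{r=1}^tE\|\nu_r-\bar\mu\|. \tag{4.12}$$

By (F1) and Lemma 2,

$$E\|\nu_r-\bar\mu\|\le\frac{C\Phi(r\varepsilon_t)}r\le\frac{C\Phi(t\varepsilon_t)}{\sqrt{rt}}.$$

Summing over $r$ gives (3.1).

*The lower bound.* Let $b:=\lfloor\max\{1,t\varepsilon/2\}^{1/m}\rfloor$ and $n:=b^m$. Then

$$2^{-m-1}t\varepsilon\le n\le\min\{t\varepsilon,t/2\}.$$

Split $[1/2,1]^m$ into $n$ equal cubes with centers $z_1,\dots,z_n$. Put $\mu_k:=\delta_{z_k}$ for $k\le n$, and $\mu_k:=\delta_0$ for $k>n$. Then $\varepsilon_t\le2\sqrt m\,n/t$ and $\hat\mu_t=\bar\mu$.

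For the losses $\varphi-\bar\mu\varphi$, $\varphi\in\mathcal L$, we have $L_t^*=0$ and $\tilde L_t^*=-\|\tilde\mu_t-\bar\mu\|$. We claim that

$$T:=tE\|\tilde\mu_t-\bar\mu\|\ge c\Phi(n). \tag{4.13}$$

Shrinking the configuration by the factor $2\sqrt m$ then makes $\varepsilon_t\le\varepsilon$ and gives (3.2).

Let $N$ be the number of nonzero $\eta_i$. It has mean $n$, variance between $n/2$ and $n$, and fourth central moment at most $4n^2$. By Hölder's inequality $E|N-n|\ge c\sqrt n$. The test function $\min\{|x|,1/2\}$ therefore gives $T\ge c\sqrt n$. This proves (4.13) for $m=1$, and for bounded $n$ in every dimension.

Let $m\ge3$. Each $z_k$ is missed by the i.i.d. sample with probability $(1-1/t)^t\ge1/4$. In that case its mass must be moved at least the distance $1/(2b)$. So $T\ge n/(8b)=\Phi(n)/8$.

Let $m=2$, and let $\nu$ be uniform on $\{z_1,\dots,z_n\}$. If $\nu'$ is the empirical measure of the nonzero $\eta_i$, then

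$$t(\tilde\mu_t-\bar\mu)=N(\nu'-\nu)+(N-n)(\nu-\delta_0).$$

By the Ajtai–Komlós–Tusnády theorem [1], the expected Kantorovich distance between the uniform distribution on a square and its $N$-point empirical measure is at least $c\sqrt{(\log N)/N}$. Rounding to the centers $z_k$ changes this distance by at most $C/\sqrt n$. Since $P(N\ge n/2)\ge1-4/n$, for large $n$ we obtain $T\ge c\sqrt{n\log n}-C\sqrt n$. This proves (4.13). ∎

### 4.5. The proof of Proposition 1

Let $\varphi$ be 1-Lipschitz, and let $\varphi_j$ be equal, on each $Q\in\mathcal D_j$, to the value of $\varphi$ at the center of $Q$. Then $|\varphi_j-\varphi_{j-1}|\le\sqrt m\,2^{-j}$ and $\varphi_j\to\varphi$ uniformly. If $|\varphi|\le\sqrt m\,2^{-l}$, it follows that for every signed measure $\sigma$,

$$|\sigma\varphi|\le\sqrt m\sum_{j\ge l}2^{-j}\sum_{Q\in\mathcal D_j}|\sigma(Q)|. \tag{4.14}$$

By (3.3), $\sum_{Q\in\mathcal D_j}\mu_k(Q)^2\le K2^{-j\gamma}$. There are $2^{jm}$ cubes in $\mathcal D_j$, so the Cauchy–Schwarz inequality gives

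$$E\sum_{Q\in\mathcal D_j}\Big|\sum_{i=1}^re_i\mu_{J_i}(Q)\Big|\le\min\big\{r,\sqrt{rK2^{jq}}\big\}. \tag{4.15}$$

(a) For $q<2$, (4.14) and (4.15) yield $\theta(s)=O(s^{1-q/2})$ as $s\to0$.

(b) For $q>2$, apply (4.14) with $l=0$, together with (F1), symmetrization and (4.15). We get

$$E\|\nu_r-\bar\mu\|_{\mathcal L}\le2\sqrt m\sum_{j\ge0}2^{-j}\min\big\{1,\sqrt{K2^{jq}/r}\big\}=O(r^{-1/q}).$$

It remains to use (4.12).

(c) Let $t=b^m$, $n:=\lceil b^{\gamma/q}\rceil$ and $s:=1/(bn)$. Then $s\ge t^{-1/q}/2$. Split $S$ into $n^m$ large cubes of side $1/n$. Split each of them into $t$ small cubes of side $s$, numbered $1,\dots,t$. Shrink every small cube to half its side about its center, and let $\mu_k$ be uniform on the union of the shrunken cubes with number $k$.

Each $\mu_k$ gives mass $n^{-m}$ to each large cube. Hence $\|\mu_k-\mu_t\|_{\mathcal L}\le\sqrt m/n\to0$, which implies (1.2).

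A cube of side $h\le1$ has $\mu_k$-measure at most

$$\min\{2^mth^m,\ (h+2/n)^m\}.$$

If $h\le t^{-1/q}$, the first term is at most $2^mh^\gamma$. Otherwise $n^{-m}\le t^{-\gamma/q}\le h^\gamma$, and the second term is at most $3^mh^\gamma$. So (3.3) holds.

The supports of the $\mu_k$ are at mutual distances at least $s/2$, and each contains exactly one of the $\xi_k$. The i.i.d. sample misses at least $t/4$ of these supports on average. Under any coupling, therefore,

$$E\|\hat\mu_t-\tilde\mu_t\|_{\mathcal L}\ge s/8\ge t^{-1/q}/16.\qquad∎$$
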